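# Deep learning in high dimension without uniqueness: ReLU expression of all solutions of transversal analytic Fredholm equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove dimension independent expression rates by deep ReLU networks for parametric operator equations whose solutions need not be unique and may bifurcate. The equation is assumed to be real analytic and Fredholm of index zero, with a compact solution set in a Hilbert space. Its input depends affinely on countably many uniformly distributed parameters with $\ell^p$-summable amplitudes, $0<p\le1$, and variations of these parameters are assumed to span the cokernel of each singular linearization. Then networks of size $n$ list all solutions with mean error $O(n^{-(1/p-1/2)})$, up to logarithmic factors and not counting spatial discretization. This is the rate known for well-posed holomorphic problems, and it holds for singularities of any order. The result covers the stationary Navier–Stokes equations in two and three dimensions at every viscosity, when the body force is expanded in a complete system. For these equations the exponent cannot be improved in general.

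Bayesian posterior densities are expressed at the same rate in total variation. In contrast, suppose that every tail of the parameter sequence spans the cokernels. If the number of solutions or the posterior density jumps, then polynomial chaos on downward closed index sets approximates that function at no algebraic rate.

**Keywords:** Bifurcation, Navier–Stokes equations, Bayesian inverse problems, generalized polynomial chaos, deep networks

**MSC 2020:** 41A25, 68T07, 47J15, 35Q30, 62F15

## 1 Introduction

Solutions of many partial differential equations (PDEs) with uncertain inputs depend holomorphically on the countably many parameters which describe these inputs. Their generalized polynomial chaos (gpc) expansions are then sparse, and deep neural networks (DNNs) which emulate the expansions converge at rates free from the curse of dimensionality. Opschoor, Schwab and Zech [26] developed this argument for abstract, possibly nonlinear equations $\mathcal N(a,u)=0$ and for the associated Bayesian posterior densities.

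The argument needs a single holomorphic solution map on the whole parameter domain. This is why [26] treats only the first eigenpair of an elliptic operator, and why the Navier–Stokes equations enter the theory with small data [9]. Multiple steady flows, phase transitions and eigenvalue crossings are excluded.

In the present paper we show that deep ReLU networks do not need this restriction. Under compactness and a standard transversality condition, they express the entire solution set at the mean rate of the well-posed theory. Polynomial chaos, on the other hand, can lose every algebraic rate. The expressive power of DNNs for these problems is therefore not limited by the gpc sparsity of the target.

### 1.1 Previous results

For holomorphic maps with $\ell^p$-summable parameter amplitudes, gpc approximations converge at rate $1/p-1$ uniformly and at rate $1/p-1/2$ in mean square [7, 8]. The uniform rate was transferred to ReLU networks in [26, 30]. For mean square rates, lower bounds and learning we refer to [1, 2, 19], and to [18, 20] for recent developments. All of these results concern single-valued holomorphic maps. Finite smoothness in place of holomorphy does not in general give algebraic rates [25]. Advantages of nonlinear over linear reconstruction for solutions with discontinuities in physical space were proved in [24].

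For Fredholm equations without uniqueness, generic finiteness of the solution set goes back to Smale [32], Foias and Temam [15], and Saut and Temam [29]. Discretization near simple limit and bifurcation points was analyzed in [5].

Networks have been applied to bifurcating flows in [27] and to locating bifurcation points in [17], where the error bound deteriorates with the number of parameters. In [21], maps with finitely many given branches are represented by the attractors of an iteration. Kuehn, Piazzola and Ullmann [23] use gpc surrogates for bifurcation curves of the Allen–Cahn equation with finitely many random parameters, and leave the approximation properties open. We are not aware of an earlier dimension independent rate for solution sets of general nonlinear equations with singular solutions.

### 1.2 Contributions

Let $r:=1/p-1/2$. The main result is Theorem 4.3. Under Assumption 2.1 (compactness, the Fredholm property and transversality), a ReLU network of size $O(n\log^qn)$ returns a list of approximate solutions with mean matching error $O(n^{-r}\log^qn)$. In particular, the list has exactly the right number of entries outside a set of that measure. Section 2.3 verifies the assumption, for complete representation systems, in three cases: stationary Navier–Stokes flow, the Allen–Cahn equation of [23], and all eigenpairs below a given level for a Lipschitz diffusion coefficient. Theorem 6.1 gives the same rate for posterior densities.

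Three lower bounds accompany this result.

- The exponent $r$ is optimal, already for the Navier–Stokes equations (Proposition 5.1).
- Without transversality, $p$ determines no positive rate (Proposition 5.2). The rate $r$ does survive for almost every right-hand side, in the sense of Corollary 4.4.
- Under strong transversality, a jump in the number of solutions or in the posterior density rules out every algebraic rate on downward closed index sets (Theorem 5.3).

The proof of Theorem 4.3 exchanges finitely many parameters with finitely many coordinates of the solution. This yields analytic reduced equations in a bounded number of unknowns. The network approximates these equations sparsely and then solves them.

The difficulty is that an error $\varepsilon$ in an equation can move a root by an arbitrarily small power of $\varepsilon$, and can create or destroy roots. Proposition 3.4 (iii) shows that, on average over the exchanged parameters, all of these effects are linear in $\varepsilon$.

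We use several known tools: Lyapunov–Schmidt reduction, Maurey's sampling argument [28] combined with thresholding as in [12], Yomdin's estimate of near-critical values [35], and the emulation of algorithms by networks (see, e.g., [22]). Averaging out a condition number along a homotopy by integral geometry is an idea familiar from Shub and Smale [31].

### 1.3 Notation

We equip $U:=[-1,1]^{\mathbb N}$ with the product topology and the uniform product probability measure $\mu$. A *box* in $U$ is a product of nondegenerate closed intervals, all but finitely many of which equal $[-1,1]$.

A set $\Lambda$ of finitely supported multiindices is *downward closed* if $\boldsymbol\nu\in\Lambda$ and $\boldsymbol\nu'\le\boldsymbol\nu$ imply $\boldsymbol\nu'\in\Lambda$. We put $\mathbb P_\Lambda:=\operatorname{span}\{y^{\boldsymbol\nu}:\boldsymbol\nu\in\Lambda\}$. Constants $C,c>0$ may change from line to line. They may depend on the equation, but not on $n$ or $y$.

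### 1.4 Structure of the paper

Section 2 introduces the setting and the examples. Section 3 treats the reduced equations and their roots. Section 4 contains the main result, Section 5 the lower bounds, and Section 6 the application to Bayesian inference. Section 7 concludes. The longer proofs are in Appendix A.

## 2 Forward and inverse problems without uniqueness

### 2.1 Forward model

Let $X,\mathcal Y$ be real Banach spaces and let $\mathcal X$ be a real Hilbert space. The uncertain input is

$$a(y)=a_0+\sum_{j\in\mathbb N}y_j\psi_j\in X,\qquad (\|\psi_j\|_X)_{j\in\mathbb N}\in\ell^p,\quad 0<p\le1. \tag{1}$$

Let $O\supset a(U)$ be open and let $\mathcal N:O\times\mathcal X\to\mathcal Y$ be real analytic, that is, locally the sum of a normally convergent series of bounded multilinear maps. Define

$$S(y):=\{u\in\mathcal X:\mathcal N(a(y),u)=0\},\qquad \Sigma:=\{(y,u):y\in U,\ u\in S(y)\}.$$

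**Assumption 2.1.**

(i) *(compactness) $\Sigma$ is compact.*

(ii) *(Fredholm property) At every point of $\Sigma$, $\partial_u\mathcal N$ is Fredholm of index zero.*

(iii) *(transversality) At every point of $\Sigma$,*
$$\operatorname{ran}\partial_u\mathcal N+\operatorname{span}\{\partial_a\mathcal N\,\psi_j:j\in\mathbb N\}=\mathcal Y .$$

We speak of *strong transversality* if (iii) remains true after deleting any finite number of the $\psi_j$ from the span. By (ii), condition (iii) holds if and only if no nonzero continuous functional annihilates both summands.

A solution is *singular* if $\partial_u\mathcal N$ is not invertible there. Condition (iii) is void at all other solutions, and it places no restriction on higher derivatives. Singularities of any order and continua of solutions are allowed.

For finite multisets $S,\tilde S$ of equal cardinality in a normed space, the *matching distance* is

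$$d_M(S,\tilde S):=\min\Big\{1,\ \min_\pi\max_{u\in S}\|u-\pi(u)\|\Big\},$$

where $\pi$ runs over the bijections $S\to\tilde S$, and $d_M(\emptyset,\emptyset):=0$. If the cardinalities differ or are infinite, we set $d_M:=1$. The triangle inequality holds.

### 2.2 Bayesian inverse problem

The set $S(y)$ is finite almost surely (Lemma 3.2). Suppose that it is nonempty with positive probability. As prior, we draw $y$ from $\mu$ conditioned on $S(y)\ne\emptyset$, and then draw $u$ uniformly from $S(y)$.

We observe $\delta=\mathcal Ou+\eta$, where $\mathcal O\in\mathcal L(\mathcal X,\mathbb R^K)$ and $\eta$ is independent centered Gaussian noise with positive definite covariance $\Gamma$. By Bayes' rule, the posterior $\mu^\delta$ of $y$ has the $\mu$-density $\Theta(\cdot,\delta)/Z(\delta)$, where

$$\Theta(y,\delta):=\frac1{\#S(y)}\sum_{u\in S(y)}\exp\Big(-\tfrac12|\Gamma^{-1/2}(\delta-\mathcal Ou)|^2\Big),\qquad Z(\delta):=\int_U\Theta(y,\delta)\,d\mu(y). \tag{2}$$

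We set $\Theta:=0$ where $S(y)$ is empty or infinite.

### 2.3 Examples

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz domain. We call $(\psi_j)\subset L^\infty(\Omega)$ *complete* if no nonzero function in $L^1(\Omega)$ is orthogonal to all $\psi_j$.

A standard choice consists of nonzero multiples of the Fourier modes of an open cube containing $\overline\Omega$, restricted to $\Omega$. Every tail of this system is complete, because a trigonometric polynomial which vanishes on an open set is zero. This choice, taken componentwise for vector fields, gives strong transversality in all three examples below.

We use the following unique continuation property [11, 16]. Let $\alpha>0$ be Lipschitz and $W$ locally bounded on a connected open set. A weak solution of $\nabla\cdot(\alpha\nabla v)+Wv=0$ which vanishes on a set of positive measure vanishes identically.

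#### 2.3.1 Stationary Navier–Stokes equations

Let $\mathcal X=V$ be the space of divergence free fields in $H^1_0(\Omega)^d$, and let $X=\mathcal Y=V'$. For any viscosity $\nu>0$ put

$$\langle\mathcal N(a,u),v\rangle:=\int_\Omega\big(\nu\nabla u-u\otimes u\big):\nabla v\,dx-\langle a,v\rangle .$$

Solutions exist for every body force $a$, and they satisfy $\|\nabla u\|_{L^2}\le\|a\|_{V'}/\nu$. In general they are not unique [33, Chapter II].

The quadratic term is continuous from $L^4$ to $V'$, and $V$ embeds compactly into $L^4$. Hence a weakly convergent sequence of solutions with convergent parameters converges strongly, which gives (i). For the same reason $\partial_u\mathcal N$ is a compact perturbation of an isomorphism, which gives (ii). Condition (iii) holds whenever the $\psi_j$ span a dense subspace of $V'$. No smallness of the data is required.

#### 2.3.2 Allen–Cahn equation with uncertain coefficient

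Consider $-\Delta u+u^3=a(y)u$ in $H^1_0(\Omega)$, with $X=L^\infty(\Omega)$ and a complete system $(\psi_j)$. We remove the trivial branch by writing $u=sw$ and setting

$$\mathcal N(a,(s,w)):=\big(-\Delta w+s^2w^3-aw,\ \|w\|_{L^2}^2-1\big),$$

with $\mathcal X=\mathbb R\times H^1_0$ and $\mathcal Y=H^{-1}\times\mathbb R$. Each nonzero steady state is represented twice.

Testing with $w$ gives $\|\nabla w\|_{L^2}^2+s^2/|\Omega|\le\|a\|_{L^\infty}$, and (i) and (ii) follow by compact embedding as before. Suppose that $(v,\gamma)\in H^1_0\times\mathbb R$ annihilates both summands in (iii). Completeness gives $wv=0$ almost everywhere. Since $w\in H^2_{\rm loc}\subset L^\infty_{\rm loc}$, unique continuation gives $w\neq0$ almost everywhere. Thus $v=0$, and then $\gamma=0$.

#### 2.3.3 Elliptic eigenvalue problem without a spectral gap

Let $X=L^\infty(\Omega)$, let $(\psi_j)$ be complete, and assume that every $a(y)$ is Lipschitz with $a(y)\ge a_->0$. Fix $\lambda_*>0$. With $\mathcal X,\mathcal Y$ as in Section 2.3.2, put

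$$\mathcal N(a,(s,w)):=\big(-\nabla\cdot(a\nabla w)-(\lambda_*-s^2)w,\ \|w\|^2_{L^2}-1\big).$$

Then $S(y)$ represents all normalized Dirichlet eigenpairs with $\lambda=\lambda_*-s^2\le\lambda_*$. We have $s^2+a_-\|\nabla w\|_{L^2}^2\le\lambda_*$, and (i) and (ii) follow as before.

Let $(v,\gamma)$ annihilate both summands in (iii). Then $-\nabla\cdot(a\nabla v)-\lambda v+2\gamma w=0$, and testing with $w$ gives $\gamma=0$. Completeness gives $\nabla w\cdot\nabla v=0$ almost everywhere.

Suppose that $v\ne0$, so that $v\ne0$ almost everywhere. Test the equation for $w$ with $\varphi\min\{|v|/\varepsilon,1\}$, where $\varphi\in C_c^\infty(\mathbb R^d)$, and let $\varepsilon\to0$. This gives $\int_\Omega(a\nabla w\cdot\nabla\varphi-\lambda w\varphi)=0$. So the zero extension of $w$ solves the equation on $\mathbb R^d$, for a positive Lipschitz extension of $a$. This contradicts unique continuation, and (iii) follows.

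## 3 Polynomial surrogates of reduced equations

Assumption 2.1 is in force in Sections 3.1 and 3.2.

### 3.1 Local parametrization

Given a set $I\subset\mathbb N$ of $m$ indices, we split $y=(y_I,y')$, and we split a box as $B=B_I\times B'$. We write $T:=[-1,1]^m$, which is a single point if $m=0$. For a word $w=(j_1,\dots,j_k)$ and variables $\zeta=(\zeta_j)$, let $|w|:=k$ and $\zeta^w:=\zeta_{j_1}\cdots\zeta_{j_k}$.

**Lemma 3.1.** *Let $(y^*,u^*)\in\Sigma$, and let $m$ be the dimension of $\ker\partial_u\mathcal N$ at this point. There exist a relatively open neighborhood $\Sigma'\subset\Sigma$ of the point, a set $I$ of $m$ indices, a box $B$ and a continuous map $F=(\phi,\Psi):T\times B'\to\mathbb R^m\times\mathcal X$ with the following properties.*

(i) *For $y\in B$, the map $\Psi(\cdot,y')$ sends the root set*
$$R(y):=\{t\in T:\phi(t,y')=y_I\} \tag{3}$$
*injectively into $S(y)$. If $(y,u)\in\Sigma'$, then $y\in B$ and $u\in\Psi(R(y),y')$.*

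(ii) *If $t\in R(y)$ and $\Psi(t,y')$ is singular, then $m\ge1$ and $\det\partial_t\phi(t,y')=0$.*

(iii) *There are affine functions $\xi_j=\xi_j(y_j)$, $j\notin I$, bounded by $1$ on $B$, such that in the variables $\zeta=(t,\xi)$*
$$F=\sum_wc_w\zeta^w,\qquad\sum_{|w|=k}\|c_w\|^p\le C4^{-k}\quad\text{for all }k\ge0. \tag{4}$$

The proof is given in Appendix A.1. We call these data a *chart*. Finitely many of the sets $\Sigma'$ cover $\Sigma$.

**Lemma 3.2.** *The set $U_{\rm reg}$ of parameters without singular solutions is open and has measure one. On it, $S$ is finite and continuous with respect to $d_M$.*

*Proof.* The singular points form a closed subset of $\Sigma$, so their projection to $U$ is compact. In a chart, a singular solution forces $y_I$ to be a critical value of $\phi(\cdot,y')$. The theorems of Sard and Fubini show that this happens on a null set. The last assertion follows from the implicit function theorem and the compactness of $\Sigma$. □

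### 3.2 Sparse approximation

Recall that $r=1/p-1/2$.

**Lemma 3.3.** *For each chart and each $n\ge2$ there are an integer $1\le D\le C\log n$ and maps $F^\circ=(\phi^\circ,\Psi^\circ)$ and $\tilde F=(\tilde\phi,\tilde\Psi)$ with the following properties.*

(i) *$F$, $F^\circ$ and $\tilde F$ are bounded in $C^2(T)$, uniformly in $y'\in B'$ and $n$.*

(ii) *$F^\circ$ is a polynomial of degree at most $D$ in $t$, and $\|(F-F^\circ)(\cdot,y')\|_{C^1(T)}\le n^{-3/p}$ for all $y'\in B'$.*

(iii) *$\tilde F$ is a sum of at most $2n$ terms $\tilde c_w\zeta^w$ with $|w|\le D$ and $\sum\|\tilde c_w\|\le C$, and*
$$\int_{B'}\sup_{t\in T}\|(F^\circ-\tilde F)(t,y')\|\,d\mu(y')\le Cn^{-r}.$$

The proof is given in Appendix A.2.

### 3.3 Stability of roots in the mean

Let $m\ge1$, $g:T\to\mathbb R^m$ and $\theta\in(0,1)$. We call $z\in\mathbb R^m$ a *$\theta$-regular value* of $g$ if

$$|g(t)-z|\le\theta^2\quad\Longrightarrow\quad t\notin\partial T\ \text{ and }\ |\det g'(t)|>\theta .$$

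**Proposition 3.4.** *Let $\|g\|_{C^2(T)}\le L$. The following statements hold with constants depending only on $m$ and $L$.*

(i) *The values which are not $\theta$-regular have Lebesgue measure at most $C\theta$.*

(ii) *If $z$ is a $\theta$-regular value of $g$ and $\|\tilde g-g\|_{C^1(T)}\le c\theta^2$, then $\det\tilde g'\ne0$ on $\tilde g^{-1}(z)$, and $d_M(g^{-1}(z),\tilde g^{-1}(z))\le C\theta$.*

(iii) *If $g$ and $\tilde g$ are polynomials of degree at most $D\geq1$ and $\|\tilde g\|_{C^1(T)}\le L$, then*
$$\int_{\mathbb R^m}d_M\big(g^{-1}(z),\tilde g^{-1}(z)\big)\,dz\le CD\,\|g-\tilde g\|_{L^\infty(T)}. \tag{5}$$

The proof is given in Appendix A.3. Parts (i) and (ii) give only the square root of the perturbation, so using them alone would halve the expression rate. We apply them to degree truncation and rounding, where extra accuracy costs only logarithmic factors. The linear estimate (5) is applied to the sparsification error.

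## 4 DNN surrogates of solution sets

### 4.1 Network architecture

As in [26, Section 4.1], a ReLU NN is an alternating composition of affine maps and the componentwise activation $\sigma(x)=\max\{0,x\}$. Its *size* is the number of nonzero weights and biases, and its *depth* is the number of hidden layers. Weights are arbitrary real numbers. A network on $U$ reads finitely many coordinates.

A *set-valued NN with $M$ slots* has outputs $(\chi_k,\tilde u_k)\in\mathbb R\times\mathcal X$, $k=1,\dots,M$. It represents the multiset

$$\tilde S(y):=\{\tilde u_k(y):\chi_k(y)>1/2\}.$$

We call $\chi_k$ the *flag* of slot $k$. The output weights and biases which form $\tilde u_k$ belong to $\mathcal X$, and each is counted once. Applying any $\mathcal O\in\mathcal L(\mathcal X,\mathbb R^K)$ to them gives an ordinary ReLU NN of at most $K$ times the size.

### 4.2 Basic operations

The product of $k$ numbers in $[-1,1]$ can be approximated uniformly to accuracy $\varepsilon\in(0,1)$ by a ReLU NN of size $O(1+k\log(k/\varepsilon))$ and depth $O(1+\log k\,\log(k/\varepsilon))$. See [30, Proposition 3.3], which builds on [34].

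Values needed in later layers are passed on using $x=\sigma(x)-\sigma(-x)$. This increases the size by at most a constant multiple of the depth as a factor.

It is convenient to admit *threshold units* $x\mapsto\mathbf 1_{\{x\ge0\}}$ during the construction.

**Lemma 4.1.** *Let a network on $U$ consist of ReLU and threshold units. For every $\varepsilon>0$ there is a ReLU NN which agrees with it outside a set of measure $\varepsilon$, has the same depth, and is larger by at most an absolute constant factor.*

*Proof.* Replace each threshold unit by $\sigma(Ax+1)-\sigma(Ax)$, which equals $\mathbf 1_{\{x\ge0\}}$ for $x\notin(-1/A,0)$. For a fixed input, induction over the layers shows that the two networks agree for all sufficiently large $A$. Dominated convergence completes the proof. □

**Lemma 4.2.** *Fix $m\ge1$. For $D,\beta\in\mathbb N$ there is a ReLU NN of size and depth at most $(D+\beta)^{C(m)}$ with the following property. Its input is the binary encoding of a polynomial map $g:T\to\mathbb R^m$ of degree at most $D$, with dyadic coefficients having $\beta$ digits before and after the binary point. If $\det g'\ne0$ on $g^{-1}(0)$, it returns, in $D^m$ flagged slots, a multiset in $T$ within matching distance $2^{-\beta}$ of $g^{-1}(0)$.*

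*Proof.* We use cylindrical algebraic decomposition [10], [4, Chapter 11]. Given integer polynomials in a fixed number of variables, it partitions space into connected cells on which their signs are constant. It returns these signs and an algebraic sample point of each cell. The running time is polynomial in the number, degrees and bit lengths of the polynomials. The sample points can be refined to any prescribed number of digits in time which is also polynomial in that number.

Clear denominators and apply this to the components of $g$ and the polynomials $t_i\pm1$. By Bézout's inequality, $g$ has at most $D^m$ nonsingular zeros. Hence the cells contained in $g^{-1}(0)$ are single points, and we list their approximations, clipped to $T$.

A polynomial time algorithm is computed by Boolean circuits of polynomial size [3, Chapter 6]. On bits, negation is $1-x$ and conjunction is $\sigma(x+x'-1)$. □

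### 4.3 ReLU DNN expression of all solutions

**Theorem 4.3.** *Let $a$ be as in (1), let $\mathcal N$ be real analytic, and let Assumption 2.1 hold. Then there are $C,q>0$ such that for every $n\ge2$ there is a set-valued ReLU NN $\tilde S_n$ with at most $C\log^qn$ slots,*

$$\operatorname{size}(\tilde S_n)\le Cn\log^qn,\qquad\operatorname{depth}(\tilde S_n)\le C\log^qn,$$

*and*

$$\int_Ud_M\big(S(y),\tilde S_n(y)\big)\,d\mu(y)\le Cn^{-(1/p-1/2)}\log^qn. \tag{6}$$

*The exponent $q$ depends only on the largest dimension of $\ker\partial_u\mathcal N$ on $\Sigma$.*

The proof is given in Appendix A.4. Since $d_M=1$ for multisets of different cardinality, (6) also bounds the probability that the number of solutions is wrong.

### 4.4 Almost every right-hand side

The rate persists for almost every right-hand side even if the uncertain input alone is not transversal. Let $f(z)=f_0+\sum_jz_j\varphi_j\in\mathcal Y$ for $z\in U$, where the $\varphi_j$ have dense span and $\ell^p$-summable norms. Denote the solution set of $\mathcal N(a(y),u)=f(z)$ by $S^z(y)$.

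**Corollary 4.4.** *Assume that this equation, with parameters $(y,z)$, satisfies Assumption 2.1 (i) and (ii). Then for $\mu$-almost every fixed $z$, the networks and bounds of Theorem 4.3 exist for $y\mapsto S^z(y)$, with $C$ depending on $z$ and $q$ independent of $z$.*

*Proof.* Condition (iii) holds for the joint problem by density. Apply Theorem 4.3 to it, and let $\varepsilon_n$ be the right-hand side of (6). Freezing the inputs $z$ does not increase the network size. Let $e_n(z)$ be the resulting mean error in $y$. The function $\sum_{k\ge1}k^{-2}e_{2^k}(z)/\varepsilon_{2^k}$ is integrable, hence finite almost everywhere. For general $n$, use the largest power of two not exceeding $n$, and increase $q$ by two. □

This applies, for example, to Section 2.3.1 with an uncertain viscosity $\nu=a(y)\ge a_->0$ in $L^\infty(\Omega)$ and almost every fixed body force. The fluctuations of the viscosity need not be complete.

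## 5 Lower bounds

### 5.1 Optimality of the rate

**Proposition 5.1.** *In Section 2.3.1, let $\psi_j=b_je_j$, where $(e_j)$ is an orthonormal basis of $V'$ and $b_j=j^{-1/p}\log^{-2/p}(j+1)$. Every set-valued NN $\tilde S$ of size at most $N\ge2$ satisfies*

$$\int_Ud_M(S,\tilde S)\,d\mu\ge cN^{-(1/p-1/2)}\log^{-2/p}N .$$

*Proof.* The network reads a set $I$ of at most $N$ coordinates. Let $\bar y$ arise from $y$ by changing the signs of all other coordinates. This preserves both $\mu$ and $\tilde S$.

The sets $S(y)$ are nonempty and lie in a fixed ball, on which the Navier–Stokes operator is Lipschitz. Since $a(U)$ is bounded, $d_M(S(y),S(\bar y))\ge c\|a(y)-a(\bar y)\|_{V'}$. The triangle and Jensen inequalities give

$$2\int_U d_M(S,\tilde S)\,d\mu\ge c\int_U\Big(\sum_{j\notin I}4b_j^2y_j^2\Big)^{1/2}d\mu\ge c\Big(\sum_{j\notin I}b_j^2\Big)^{1/2}\ge c\sqrt N\,b_{2N}.\qquad\square$$

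### 5.2 The role of transversality

**Proposition 5.2.** *Let $p\in(0,1]$ and $s>0$. There are an input (1) in $X=\ell^1$ and an entire function $G:X\to\mathbb R$ with the following property. The scalar equation $u^2=G(a(y))$ satisfies Assumption 2.1 (i) and (ii), but for infinitely many $N$ every set-valued NN of size at most $N$ has mean matching error at least $N^{-s}/16$.*

The proof is given in Appendix A.5.

### 5.3 Polynomial chaos approximation

For measurable $f:U\to\mathbb R$ let

$$E_n(f):=\inf\big\{\|f-P\|_{L^1(\mu)}:P\in\mathbb P_\Lambda,\ \Lambda\text{ downward closed},\ |\Lambda|\le n\big\}.$$

These spaces include the Legendre–Taylor approximations of [26]. We say that $f$ *jumps* if its essential range on some box is disconnected. For instance, $\#S$ jumps unless it is almost everywhere constant.

**Theorem 5.3.** *Let Assumption 2.1 hold with strong transversality. Let $f=\#S$, or $f=\Theta(\cdot,\delta)$ for some $\delta\in\mathbb R^K$. If $f$ jumps, then*

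$$n^sE_n(f)\to\infty\qquad\text{for every }s>0 .$$

The proof is given in Appendix A.6. A jump in a single variable would still allow an algebraic rate. Here, however, the normal to the jump surface has arbitrarily many nonzero components, and resolving it requires high degree in all of these variables at once.

## 6 Application to Bayesian inference

### 6.1 ReLU DNN expression of the posterior density

**Theorem 6.1.** *Let Assumption 2.1 hold in the setting of Section 2.2. There are $C,q>0$ and, for every $n\ge2$, a ReLU NN $\tilde\Theta_n:U\times\mathbb R^K\to[0,1]$ with real weights, size at most $Cn\log^qn$ and depth at most $C\log^qn$, such that*

$$\sup_{\delta\in\mathbb R^K}\|\Theta(\cdot,\delta)-\tilde\Theta_n(\cdot,\delta)\|_{L^1(\mu)}\le\varepsilon_n:=Cn^{-(1/p-1/2)}\log^qn .$$

*If $\varepsilon_n<Z(\delta)$, the probability measure $\mu_n^\delta$ with density proportional to $\tilde\Theta_n(\cdot,\delta)$ satisfies $d_{TV}(\mu^\delta,\mu_n^\delta)\le\varepsilon_n/Z(\delta)$.*

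*Proof.* Let $(\chi_k,\tilde u_k)_{k\le M}$ be the outputs of $\tilde S_n$, and put $\bar\chi_k:=\mathbf 1_{\{\chi_k>1/2\}}$. By [26, Proposition 6.2], a ReLU NN $\mathfrak g$ of size and depth $O(\log^2n)$ approximates $\exp(-\frac12|\Gamma^{-1/2}x|^2)$ uniformly on $\mathbb R^K$ with error $Cn^{-r}$. We clip it to $[0,1]$ and define

$$\tilde\Theta:=\sum_{l=1}^M\min\Big\{\mathbf 1_{\{\sum_k\bar\chi_k=l\}},\ \frac1l\sum_{k=1}^M\min\{\bar\chi_k,\mathfrak g(\delta-\mathcal O\tilde u_k)\}\Big\}.$$

This is the average of $\mathfrak g(\delta-\mathcal O\tilde u)$ over $\tilde u\in\tilde S_n(y)$, or zero for the empty list. The Gaussian is Lipschitz, so $|\Theta-\tilde\Theta|\le Cd_M(S,\tilde S_n)+Cn^{-r}$ for all $\delta$.

The threshold units depend only on $y$. The replacement in Lemma 4.1 therefore removes them outside a set of measure $n^{-r}$ which is independent of $\delta$. Clipping to $[0,1]$ gives $\tilde\Theta_n$, and (6) gives the first bound. Finally, normalizing the densities changes an $L^1$ error $\varepsilon_n$ into at most $2\varepsilon_n/Z(\delta)$, and $d_{TV}$ is half the $L^1$ distance. □

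### 6.2 Separation from polynomial chaos

**Corollary 6.2.** *Consider the Allen–Cahn problem of Section 2.3.2 with the Fourier system of Section 2.3 and exponentially decaying amplitudes. Suppose that the smallest Dirichlet eigenvalue of $-\Delta-a(y)$ takes both signs on $U$. Then, for every $\delta$, ReLU NNs approximate the posterior density in $L^1(\mu)$ faster than every algebraic rate in their size. Downward closed polynomial spaces achieve no algebraic rate in their dimension.*

*Proof.* Theorem 6.1 applies for every $p\in(0,1]$. Where the eigenvalue is positive, testing with $w$ shows that $S(y)=\emptyset$, so $\Theta=0$. Where it is negative, the energy has a nonzero minimizer, so $S(y)\neq\emptyset$. Both parameter sets are nonempty and open. By compactness, $\Theta(\cdot,\delta)$ has a positive lower bound where it does not vanish. Hence it jumps, and Theorem 5.3 applies. □

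## 7 Conclusions and further directions

For transversal analytic Fredholm equations with compact solution sets, loss of uniqueness costs ReLU networks at most logarithmic factors relative to the well-posed mean rate. The networks use the sparsity of the reduced equations, which persists at singular solutions even when the number of solutions and the posterior density have no algebraic gpc rate.

The results are expression rate bounds, and they do not address training or spatial discretization. The constants depend on a finite cover by charts, and we have not quantified them in terms of the Reynolds number. It would be of interest to do so, and to determine whether the dynamically stable solutions can be selected at the same rate. We have also not treated polynomial index sets which are not downward closed.

## A Proofs

### A.1 Proof of Lemma 3.1

**Step 1.** By Assumption 2.1 (ii) and (iii), there is a set $I$ of $m$ indices such that the vectors $\partial_a\mathcal N\psi_j$, $j\in I$, span a complement of $\operatorname{ran}\partial_u\mathcal N$ at $(y^*,u^*)$. Let $\Pi\in\mathcal L(\mathcal X,\mathbb R^m)$ be bijective on the kernel of $\partial_u\mathcal N$. For $(s,x)\in\mathbb R^m\times X$, consider the system

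$$\mathcal N\Big(a(y^*)+x+\sum_{j\in I}(z_j-y_j^*)\psi_j,\ u\Big)=0,\qquad\Pi(u-u^*)=s \tag{7}$$

in the unknowns $(z,u)\in\mathbb R^m\times\mathcal X$. Its derivative in $(z,u)$ is invertible at $(y_I^*,u^*)$ for $(s,x)=0$.

The analytic implicit function theorem [6, Section 4.5] gives $\rho>0$ and an open neighborhood $W$ of $(y_I^*,u^*)$ such that, for $\|(s,x)\|<\rho$, system (7) has exactly one solution $h(s,x)$ in $W$. After decreasing $\rho$, the derivative of the system is invertible at these solutions, and

$$h(v)=\sum_{k\ge0}H_k(v,\dots,v),\qquad\|H_k\|\le C\rho^{-k},$$

with bounded $k$-linear maps $H_k$.

**Step 2.** For $\varepsilon>0$ and $J$ larger than all elements of $I$, let

$$B:=\{y\in U:|y_j-y_j^*|\le\varepsilon\text{ for }j\le J\}.$$

For $j\notin I$, put $\xi_j:=(y_j-y_j^*)/\varepsilon$ if $j\le J$, and $\xi_j:=(y_j-y_j^*)/2$ otherwise. Then

$$\Big(\varepsilon t,\ \sum_{j\notin I}(y_j-y^*_j)\psi_j\Big)=\sum_i\zeta_iv_i$$

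for fixed vectors $v_i\in\mathbb R^m\times X$. By (1), taking first $J$ large and then $\varepsilon$ small ensures $\sum_i(\|v_i\|/\rho)^p\le1/4$. In particular $\sum_i\|v_i\|<\rho$.

Define $F:=h(\sum_i\zeta_iv_i)$. Expanding gives (4), with $c_w=H_k(v_{j_1},\dots,v_{j_k})$.

**Step 3.** If $t\in R(y)$, then (7) shows that $\Psi(t,y')\in S(y)$ and $\Pi(\Psi(t,y')-u^*)=\varepsilon t$. This proves the first assertion of (i).

Let $\Sigma'$ consist of the $(y,u)\in\Sigma$ with $|y_j-y_j^*|<\varepsilon$ for $j\le J$, with $(y_I,u)\in W$, and with $|\Pi(u-u^*)|_\infty<\varepsilon$. Uniqueness in (7) proves the second assertion.

For (ii), let $\partial_u\mathcal N\dot u=0$ with $\dot u\ne0$. Then $(0,\dot u)$ solves the linearization of (7) with $\dot s=\Pi\dot u$ and $\dot x=0$. Therefore $(0,\dot u)=\partial_sh\,\dot s$. It follows that $\dot s\ne0$ and $\partial_t\phi\,\dot s=0$. □

### A.2 Proof of Lemma 3.3

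Put $\omega_w:=2^{|w|}\|c_w\|$. By (4) and $p\le1$,

$$\sum_{|w|=k}\omega_w^p\le C2^{-k},\qquad\sum_{|w|=k}\omega_w\le C2^{-k}.$$

The partial derivatives in $t$ of $c_w\zeta^w$ of order at most two are bounded by $\omega_w$. Let $F^\circ$ be the sum over $|w|\le D$, with $D$ a sufficiently large multiple of $\log n$, rounded up. This gives (ii), and it gives (i) for $F$ and $F^\circ$.

For $g=\sum_\alpha t^\alpha g_\alpha(y')$, define a Hilbert norm by

$$\|g\|_{\mathcal H}^2:=\sum_{\alpha\in\mathbb N_0^m}4^{|\alpha|}\int_{B'}\|g_\alpha\|^2\,d\mu .$$

Then $\|c_w\zeta^w\|_{\mathcal H}\le\omega_w$. By the Cauchy–Schwarz inequality, $\int_{B'}\sup_t\|g\|\,d\mu\le(4/3)^{m/2}\|g\|_{\mathcal H}$.

Keep the $n$ terms of $F^\circ$ with the largest $\omega_w$. Each remaining weight is at most $Cn^{-1/p}$, so the remaining weights have sum $\Lambda_0\le Cn^{1-1/p}$. If $\Lambda_0=0$, take $\tilde F=F^\circ$.

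Otherwise, draw $n$ of the remaining words independently, with probabilities $\omega_w/\Lambda_0$, and average the corresponding elements $\Lambda_0c_w\zeta^w/\omega_w$. This average is an unbiased estimator of the remainder, with mean square error in $\mathcal H$ at most $\Lambda_0^2/n\le Cn^{-2r}$. Fix a realization attaining this bound, and add it to the kept terms to obtain $\tilde F$. Its coefficients satisfy $\sum2^{|w|}\|\tilde c_w\|\le\sum\omega_w\le C$. This proves (iii) and the rest of (i). □

### A.3 Proof of Proposition 3.4

**Step 1.** We show (i). Divide $T$ into $O(\theta^{-m})$ cubes of side at most $\theta$. Suppose that one of them contains a point $t_0$ with $|\det g'(t_0)|\le\theta$, and let $s_1,\dots,s_m\le C$ be the singular values of $g'(t_0)$.

By Taylor's formula, the $\theta^2$-neighborhood of the image of this cube lies in a rectangular parallelepiped with sides $C\theta(s_i+\theta)$. Since $\prod_i(s_i+\theta)\le|\det g'(t_0)|+C\theta$, its volume is at most $C\theta^{m+1}$. These cubes therefore contribute at most $C\theta$ in total. The $\theta^2$-neighborhood of the Lipschitz image $g(\partial T)$ contributes at most $C\theta^2$.

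**Step 2.** We follow the roots along a homotopy. Put

$$\varepsilon:=\|g-\tilde g\|_{L^\infty(T)},\qquad H(\tau,t):=(1-\tau)g(t)+\tau\tilde g(t),$$

$$E:=\{(\tau,t)\in[0,1]\times T:\ t\in\partial T\text{ or }\det\partial_tH(\tau,t)=0\}.$$

Let $z\notin H(E)$. By compactness and the implicit function theorem, $H^{-1}(z)$ is a disjoint union of finitely many $C^1$ graphs $\tau\mapsto t_k(\tau)$ over $[0,1]$, possibly none. Their endpoints define a bijection between $g^{-1}(z)$ and $\tilde g^{-1}(z)$. Differentiating $H(\tau,t_k(\tau))=z$ and using Cramer's rule gives

$$|\dot t_k(\tau)|\le\frac{C\varepsilon}{|\det\partial_tH(\tau,t_k(\tau))|}. \tag{8}$$

**Step 3.** We show (ii). If $H(\tau,t)=z$ and $c$ is small, then $|g(t)-z|\le\theta^2$. Hence $t\notin\partial T$ and $|\det\partial_tH|\ge\theta-Cc\theta^2\ge\theta/2$. Thus $z\notin H(E)$, and (8) gives $|\dot t_k|\le C\theta$.

**Step 4.** For (iii), we first estimate the measure of $H(E)$. The function $\det\partial_tH$ is a polynomial of degree at most $mD$ in $(\tau,t)$. If it vanishes identically, then $g(T)$ and $\tilde g(T)$ are null sets, and the integral in (5) is zero.

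Otherwise $E$ is a semialgebraic set of dimension at most $m$, and $\mathcal H^m(E)\le CD$ for the Hausdorff measure $\mathcal H^m$. Indeed, almost every line parallel to a coordinate axis meets $E$ in at most $mD+2$ points, and the absolute values of the components of a unit normal sum to at least one.

The tangential Jacobian of $H$ on $E$ is at most $C\varepsilon$ almost everywhere, for the following reasons.

- On $[0,1]\times\partial T$, the tangent space contains the direction of $\tau$, and $|\partial_\tau H|\le\varepsilon$.
- Where $\det\partial_tH=0$, every $m\times m$ minor of the full derivative of $H$ either vanishes or contains the column $\partial_\tau H$. The Cauchy–Binet formula gives the bound.

The area formula [14, Section 3.2] now shows that $H(E)$ has measure at most $CD\varepsilon$. As $d_M\le1$, this bounds its contribution to (5).

**Step 5.** For $z\notin H(E)$, the matching distance is at most $\sum_k\int_0^1|\dot t_k|\,d\tau$. We insert (8) and apply the area formula to $H(\tau,\cdot)$. The determinant cancels:

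$$\int_{\mathbb R^m\setminus H(E)}d_M\big(g^{-1}(z),\tilde g^{-1}(z)\big)\,dz\le\int_0^1\int_{\{\det\partial_tH\ne0\}}\frac{C\varepsilon}{|\det\partial_tH|}\,|\det\partial_tH|\,dt\,d\tau\le C2^m\varepsilon .\qquad\square$$

### A.4 Proof of Theorem 4.3

Since $d_M\le1$, it suffices to consider large $n$. Put $\theta:=n^{-1/p}\le n^{-r}$. In Steps 1–3 we fix one chart. If $m=0$, then $R(y)=T$ is a single point and root finding is omitted.

**Step 1.** We compare root sets. Define $R^\circ(y)$ and $\tilde R(y)$ by (3), with $\phi^\circ$ and $\tilde\phi$ in place of $\phi$. None of these three maps depends on $y_I$. Moreover, $y_I$ is independent of $y'$ and has bounded density. We may therefore apply Proposition 3.4 with $z=y_I$ for each fixed $y'$, and then integrate over $y'$.

Parts (i) and (ii), together with Lemma 3.3 (ii), give $\int_Bd_M(R,R^\circ)\,d\mu\le C\theta$. Part (iii), together with Lemma 3.3 (iii), gives $\int_Bd_M(R^\circ,\tilde R)\,d\mu\le CDn^{-r}$. Hence

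$$\int_Bd_M(R,\tilde R)\,d\mu\le Cn^{-r}\log n. \tag{9}$$

**Step 2.** We construct a network for the chart, allowing threshold units. Let $\beta$ be a sufficiently large multiple of $\log n$, rounded up. The network performs the following operations.

1. It computes the coefficients of the polynomial $t\mapsto\tilde\phi(t,y')-y_I$. This takes at most $2n$ product networks of accuracy $2^{-\beta}$, each with at most $D$ factors.
2. It rounds these $O(D^m)$ coefficients, which are uniformly bounded on $B$, to $\beta$ binary places. Each digit takes one threshold unit and one affine update. Call the resulting polynomial $\hat g_y$.
3. It applies Lemma 4.2 to $\hat g_y$ and obtains a flagged list $\hat R(y)$.
4. For the entry $\hat t$ of each slot, it evaluates $\tilde\Psi(\hat t,y')$ using at most $2n$ product networks of accuracy $2^{-\beta}$.
5. It sets all flags to zero if $y\notin B$, which takes finitely many threshold units.

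The result is a set-valued network $\tilde S_{\rm loc}$ with $D^m$ slots. Its size is $O(n\log^{q}n)$ and its depth is $O(\log^{q}n)$, with $q$ depending only on $m$.

**Step 3.** We estimate its error. Let $S_{\rm loc}(y):=\Psi(R(y),y')$ for $y\in B$, and $S_{\rm loc}(y):=\emptyset$ otherwise. By the choice of $\beta$, for $y\in B$,

$$\|\hat g_y+y_I-\tilde\phi(\cdot,y')\|_{C^1(T)}\le CD^{m+1}2^{-\beta}\le c\theta^2 .$$

Outside a set of measure $C\theta$, the point $y_I$ is a $\theta$-regular value of $\tilde\phi(\cdot,y')$. For such $y$, Proposition 3.4 (ii) verifies the hypothesis of Lemma 4.2, and we obtain $d_M(\tilde R,\hat R)\le C\theta$. Since $\Psi$ is uniformly Lipschitz in $t$, these $y$ satisfy

$$d_M(S_{\rm loc},\tilde S_{\rm loc})\le Cd_M(R,\tilde R)+\sup_{t\in T}\|(\Psi-\tilde\Psi)(t,y')\|+C\theta .$$

On the exceptional set we use $d_M\le1$. By (9) and Lemma 3.3,

$$\int_Ud_M(S_{\rm loc},\tilde S_{\rm loc})\,d\mu\le Cn^{-r}\log n. \tag{10}$$

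**Step 4.** We assign each solution to exactly one chart. Cover $\Sigma$ by finitely many chart neighborhoods $\Sigma_i$, and denote the corresponding local sets and networks by $S_i$ and $\tilde S_i$. Fix a metric on $\Sigma$ and $\lambda>0$ such that every open ball of radius $\lambda$ lies in some $\Sigma_i$.

The pairs of points of $\Sigma$ at distance at least $\lambda$ form a compact set. Each such pair is separated by more than $1$ by a multiple of a coordinate $y_j$ or by a continuous linear functional of $u$. Finitely many of these functions suffice for all pairs. Collect them in a linear map $P(y,u)\in\mathbb R^l$, which is independent of $n$. For every axis-parallel unit cube $Q$, the set $\Sigma\cap P^{-1}(Q)$ then lies in some $\Sigma_i$.

For $v\in[0,1)^l$, partition $\mathbb R^l$ into the cubes $v+k+[0,1)^l$, $k\in\mathbb Z^l$. Label each cube which meets $P(\Sigma)$ by the smallest such $i$. The number of labeled cubes is bounded independently of $v$. Let $A_i^v$ be the union of the cubes with label $i$. Lemma 3.1 (i) gives the disjoint decomposition

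$$S(y)=\bigsqcup_i\{u\in S_i(y):P(y,u)\in A_i^v\}. \tag{11}$$

Define the multiset $\tilde S^v(y)$ by the right-hand side of (11), with $\tilde S_i$ in place of $S_i$.

**Step 5.** We choose the shift $v$. Let $M$ be the total number of slots. Fix $y$, put $d_i:=d_M(S_i(y),\tilde S_i(y))$, and suppose first that all $d_i<1$. Take optimal matchings.

For uniformly distributed $v$, the images under $P$ of a matched pair from chart $i$ lie in different cubes with probability at most $Cd_i$. If this happens for no pair, the matchings restrict to a bijection $S(y)\to\tilde S^v(y)$ with displacement at most $\max_id_i$. Thus

$$\int_{[0,1)^l}d_M\big(S(y),\tilde S^v(y)\big)\,dv\le CM\sum_id_i .$$

This inequality is trivial if some $d_i=1$. By Fubini's theorem and (10), some fixed $v$ has mean error at most $CMn^{-r}\log n$.

For each slot, $P(y,\tilde u_k)$ is a real affine function of $O(n)$ values which have already been computed. Testing membership in $A_i^v$ and updating the flag takes a bounded number of threshold units. So $\tilde S^v$ satisfies the asserted bounds on size and depth, after increasing $q$. Lemma 4.1 with $\varepsilon=n^{-r}$ removes the threshold units and yields $\tilde S_n$. □

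### A.5 Proof of Proposition 5.2

**Step 1.** Let $A:=2/p$ and $\psi_j:=j^{-A}e_j\in\ell^1$, with $a_0=0$. Choose increasing even integers $k_i\ge2$ with $(A+1)\sum_i1/k_i\le s$. Then choose integers $n_i$ growing so quickly that:

- $6^A(2i)^{Ak_i}/n_i\le i^{-k_i-1}$;
- $\sum_ln_l^{-A}\le1$ and $\sum_{l>i}n_l^{-A}\le n_i^{-A-1}$;
- two independent sums $Y',Y''$, each of $n_i$ independent uniform variables on $[-1,1]$, satisfy $|Y'|>|Y''|+2^{k_i+2}$ with probability at least $1/4$.

The last condition can be met by the central limit theorem. Define

$$G(a(y)):=\sum_{i\ge1}n_i^{-A}\,y_{2i-1}^{k_i}\,\frac{Y_i}{2n_i},\qquad Y_i:=\sum_{n_i<j\le3n_i}y_{2j}.$$

In the variable $a\in\ell^1$, the $i$th term is a product of $k_i+1$ linear forms. By the first condition, the product of their norms is at most $i^{-k_i-1}$. Hence the series defines an entire function on $\ell^1$. Assumption 2.1 (i) and (ii) are immediate.

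**Step 2.** Let $E_i$ be the event that $|y_{2i-1}|\ge1/2$ and $y_{2l-1}^{k_l}\le n_i^{-A-1}$ for all $l<i$. Then $\mu(E_i)\ge n_i^{-s}/2$. On $E_i$, the terms other than the $i$th contribute at most $2n_i^{-A-1}$ in absolute value. Therefore $G$ has the sign of $Y_i$ on $E_i$ whenever $|Y_i|>2^{k_i+2}$.

A network of size at most $N=n_i$ ignores at least $n_i$ of the variables in $Y_i$. Let $Y'$ be the sum of $n_i$ ignored ones, put $Y'':=Y_i-Y'$, and let $\bar y$ arise by changing the signs of the variables in $Y'$.

The event $E_i\cap\{|Y'|>|Y''|+2^{k_i+2}\}$ has measure at least $N^{-s}/8$, by independence. On it, one of $S(y)$ and $S(\bar y)$ is empty and the other has two elements. The network has the same output at $y$ and $\bar y$, so its mean error is at least $N^{-s}/16$. □

### A.6 Proof of Theorem 5.3

We first prove a finite dimensional estimate. Here $E_n$ refers to the uniform measure on $[-1,1]^m$.

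**Lemma A.1.** *Let $f$ be bounded and measurable on $[-1,1]^m$, and let $W\subset(-1,1)^m$ be a nonempty $C^1$ hypersurface. Suppose that $f$ has distinct one-sided limits at every point of $W$. Suppose also that the components of the normal with indices in a fixed set $J$ of cardinality $k\ge1$ do not vanish on $W$. Then $\liminf_nn^{1/k}E_n(f)>0$.*

*Proof.* Let $P\in\mathbb P_\Lambda$, with $\Lambda$ downward closed and $|\Lambda|\le n$. For $\vartheta\in\mathbb R^m$, put

$$G(\vartheta):=f(\cos\vartheta)\prod_j\sin\vartheta_j,\qquad Q(\vartheta):=P(\cos\vartheta)\prod_j\sin\vartheta_j,$$

where the cosine acts componentwise. Every $\boldsymbol\nu\in\Lambda$ satisfies $\prod_j(\nu_j+1)\le n$. Hence every frequency $\ell$ of the trigonometric polynomial $Q$ satisfies $\min_{j\in J}|\ell_j|\le\rho:=n^{1/k}$.

Let $W'\subset(0,\pi)^m$ correspond to $W$. Its unit normal $e(\vartheta)$ also has nonzero components in $J$. Fix $\vartheta^*\in W'$ and write $e^*:=e(\vartheta^*)$. Choose a Schwartz function $\kappa$ such that $\hat\kappa$ is supported in $\{\xi:\min_{j\in J}|\xi_j|>1\}$ and does not vanish identically on $\mathbb Re^*$.

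With $\kappa_\rho:=\rho^m\kappa(\rho\,\cdot)$ we have $\kappa_\rho*Q=0$. On the torus $\mathbb T^m$, therefore,

$$\|\kappa_\rho*G\|_{L^1(\mathbb T^m)}\le\|\kappa\|_{L^1}\|G-Q\|_{L^1(\mathbb T^m)}\le C\|f-P\|_{L^1}. \tag{12}$$

Let $[G](\vartheta)\ne0$ be the jump of $G$ at $\vartheta\in W'$ in the direction $e(\vartheta)$. Since $\int\kappa=0$, dominated convergence gives, for each $s\in\mathbb R$,

$$\lim_{\rho\to\infty}(\kappa_\rho*G)(\vartheta+se^*/\rho)=[G](\vartheta)\int_{\{v\cdot e(\vartheta)<s\,e^*\cdot e(\vartheta)\}}\kappa(v)\,dv .$$

For $\vartheta$ near $\vartheta^*$, the right-hand side is a continuous function of $s$ which is not identically zero, because $\hat\kappa$ does not vanish identically on $\mathbb Re(\vartheta)$.

On a small piece of $W'$ around $\vartheta^*$, the map $(\vartheta,s)\mapsto\vartheta+se^*/\rho$ is injective with Jacobian at least $1/(2\rho)$. Fatou's lemma, with $s$ in a sufficiently large bounded interval, gives $\liminf_\rho\rho\|\kappa_\rho*G\|_{L^1(\mathbb T^m)}>0$. Together with (12), this proves the lemma. □

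*Proof of Theorem 5.3.* We use the following standard facts about relatively compact subanalytic sets [13]. They have finitely many components and admit analytic stratifications. The frontier of such a set has smaller dimension than the set. A subanalytic surjection between such sets has a subanalytic section, which is $C^1$ outside a set of smaller dimension.

**Step 1.** An affine change of finitely many coordinates preserves the assumptions and the downward closed polynomial spaces. We may thus assume that the box on which $f$ jumps is $U$.

Choose a number $\gamma$ outside the essential range of $f$, with essential values on both sides. By Lemma 3.2, $f$ is continuous on $U_{\rm reg}$, and so it omits an interval around $\gamma$ there. The sets $\{f<\gamma\}\cap U_{\rm reg}$ and $\{f>\gamma\}\cap U_{\rm reg}$ are nonempty and open, so each contains a box.

Fix $k\ge2$. Surjectivity is an open condition and $\Sigma$ is compact. Strong transversality therefore gives disjoint finite sets $I_1,\dots,I_k\subset\mathbb N$, each of which alone satisfies Assumption 2.1 (iii) on all of $\Sigma$. Choose $m$ so that $\{1,\dots,m\}$ contains these sets and all coordinates restricted by the two boxes. Write $y=(x,y'')$ with $x\in[-1,1]^m$, and fix $y''$.

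**Step 2.** By transversality, the slice of $\Sigma$ at $y''$ is a compact semianalytic subset of an analytic manifold of dimension $m$. Its singular solutions are the critical points of the projection to $x$. Their image $\Delta$ is compact and subanalytic, and $\dim\Delta<m$ by Sard's theorem.

Outside $\Delta$, the function $f(\cdot,y'')$ is continuous. The number of solutions is constant on each of the finitely many components of the complement. Taking the corresponding fiber products of the slice shows that $f(\cdot,y'')$ is bounded and subanalytic there.

The sets $\{f<\gamma\}$ and $\{f>\gamma\}$ partition $(-1,1)^m\setminus\Delta$ and are both nonempty. Their common boundary separates the cube, so it has dimension $m-1$. It therefore contains an analytic hypersurface $W$, relatively open in $\Delta$, with $f<\gamma$ on one side and $f>\gamma$ on the other.

The one-sided cluster sets of $f$ at points of $W$ are intervals, and they lie in the frontier of the graph of $f$ over the complement of $\Delta$. That frontier has dimension at most $m-1$, so the intervals are points outside a subset of $W$ of smaller dimension. After shrinking $W$, both one-sided limits exist everywhere on it. They are distinct because $f$ omits an interval around $\gamma$.

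**Step 3.** After shrinking $W$ again, we can choose singular solutions $u(x)$ which depend in a $C^1$ way on $x\in W$. At one point of $W$, let $\xi\ne0$ be a continuous functional which annihilates $\operatorname{ran}\partial_u\mathcal N$. Differentiate $\mathcal N(a(x,y''),u(x))=0$ along a tangent vector $\dot x$ of $W$ and apply $\xi$. This gives

$$\sum_{j\le m}\dot x_j\,\xi(\partial_a\mathcal N\psi_j)=0 .$$

So the vector $(\xi(\partial_a\mathcal N\psi_j))_{j\le m}$ is normal to $W$. By the choice of $I_1,\dots,I_k$, it has a nonzero entry in each of these sets. Lemma A.1, applied near this point, gives

$$\liminf_{n\to\infty}n^{1/k}E_n\big(f(\cdot,y'')\big)>0\qquad\text{for every }y''.$$

**Step 4.** Freezing $y''$ maps a downward closed polynomial space into one of no larger dimension. Hence

$$E_n(f)\ge\int E_n\big(f(\cdot,y'')\big)\,d\mu(y'').$$

The integrand is measurable, being an infimum over countably many polynomials with rational coefficients. Fatou's lemma gives $\liminf_nn^{1/k}E_n(f)>0$. Choosing $k>1/s$ completes the proof. □
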